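\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}

\title{Queue Cycles to Consensus in a Blockchain:\\
\large A Short Proof via Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Gopalan, and Subramanian model a Nakamoto blockchain as a race between an adversarial chain and an honest chain with i.i.d.\ random delays. They show that, above the security threshold, the number $T$ of queue cycles until consensus has a tail of order $\gamma^t$ for an explicit $\gamma<1$. We give a short proof by a gambler's ruin argument. The proof also supplies the constants: $z_*\gamma^{t-1}\le\pr(T\ge t)\le\gamma^{t-1}$ for all $t\ge1$, where $z_*$ is the root that enters the definition of $\gamma$.
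\end{abstract}

\section{Introduction}

A user of a blockchain needs to know how long to wait before a block can be relied upon. When blocks propagate instantly, the chance that an adversary ever erases a given deficit is a gambler's ruin probability~\cite{nakamoto}. When propagation is slow compared with block creation, the adversary's lead is no longer a random walk. This paper shows that, in the delay model of Dey, Gopalan, and Subramanian~\cite{dgs}, the gambler's ruin argument needs only a bounded correction, and that it then gives their main theorem.

\subsection{Nakamoto Blockchains with Delays and Adversaries}

An honest node attaches each new block to the longest chain that it has seen. If its view is out of date, the block may fail to increase the height of the honest chain. The adversary suffers no delay, so each of its turns increases the height of its own chain. Consensus is reached once the honest chain is ahead for good.

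In~\cite{dgs}, this race is encoded as a queue whose arrivals are adversarial increments and whose services are honest increments. Time is counted in cycles of the queue, and $T$ is the last cycle in which the adversary is level or ahead. Theorem~3.2 of~\cite{dgs} states that if the delay has finite mean and the honest fraction $p$ exceeds a threshold $p_c$, then $\pr(T\ge t)$ lies between two constant multiples of $\gamma^t$.

\subsection{Contributions of This Work}

We reprove this theorem for every $p\in(p_c,1)$ and every almost surely finite delay, with explicit constants (Theorem~\ref{thm:main}).

The proof in~\cite{dgs}, which is the only earlier one we know, observes the queue at service completions. On that time scale the queue has unbounded upward jumps, so its overshoot above a level must be controlled. This takes four lemmas on the service time and on the number of arrivals per service. The overshoot bound then yields the tail of the maximum in one cycle, and a union bound combines the cycles.

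Two observations replace these steps.
\begin{enumerate}
\item On the original time scale, the adversary's lead rises by one unit at a time, so there is no overshoot. The delays only multiply the gambler's ruin martingale by an explicit weight. The weight lies in $[z_*,1]$ because $\pr(\xi>i)$ is non-increasing in $i$, where $\xi$ is the delay.
\item The event $\{T\ge t\}$ is a single ruin event: the adversary draws level at some time after cycle $t-1$. Hence the distribution of the cycle maximum and the union bound are not needed.
\end{enumerate}
The only probabilistic tools are the strong Markov property, the convergence of non-negative martingales, and optional stopping for bounded martingales. No result of~\cite{dgs} is assumed.

\subsection{Related Literature}

The model, the theorem, and the constants $z_*$ and $\gamma$ are due to~\cite{dgs}, which builds on the delay model of Dey and Gopalan~\cite{dg} and the adversary of Dembo \textit{et al.}~\cite{dembo}. The proof in~\cite{dgs} already uses an exponential martingale with base $z_*$, at service completions within a busy period. The calculation in our Section~\ref{sec:X} is also theirs.

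Our technique is classical in queueing theory. Exponential martingale bounds go back to Kingman~\cite{kingman}, and Ross~\cite{ross} obtained two-sided bounds by optional stopping, which simplify when the service time has a monotone hazard rate. Weighting the martingale by a function of a background Markov state is standard as well; see Duffield~\cite{duffield} and Ciucu and Poloczek~\cite{cp}. What we add is the explicit weight for this model and the reduction of $\{T\ge t\}$ to one ruin event.

Other analyses of blockchain security bound the probability of a safety violation. Guo and Ren~\cite{gr} treat bounded delays. Sankagiri, Gandlur, and Hajek~\cite{sgh} and Doger, Ulukus, and Akar~\cite{dua} treat different models of random delay, and~\cite{dua} computes catch-up probabilities through a recursion of $M/G/1$ type.

\section{Model and Main Results}

\subsection{Growth Process Model}

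Fix $p\in(0,1)$ and write $q:=1-p$. Let $(\omega_s)_{s\ge1}$ be i.i.d.\ $\mathrm{Ber}(p)$ variables, which mark the honest time steps. Independently, let $(\xi_s)_{s\ge1}$ be i.i.d.\ copies of a delay $\xi$ with values in $\bN=\{1,2,\dots\}$. As in~\cite[Section~3.2]{dgs}, the honest and adversarial heights are given for $s\ge1$ by
\[
H_s=\max\bigl(H_{s-1},\ \omega_s(1+H_{s-\xi_s})\bigr),\qquad A_s=A_{s-1}+1-\omega_s,
\]
with $A_0=-1$, $H_0=0$, and $H_s=-1$ for $s<0$. Define the adversary's \emph{lead} and the \emph{age} of the current honest height by
\[
W_s:=A_s-H_s,\qquad a_s:=s-\min\{u:H_u=H_s\}.
\]
The process $H$ is non-decreasing, with steps of size at most one. It increases at time $s+1$ exactly when $\omega_{s+1}=1$ and $\xi_{s+1}\le a_s+1$. Hence $(W_s,a_s)_{s\ge0}$ is a Markov chain started at $(-1,0)$, with transitions
\begin{equation}\label{eq:chain}
(w,a)\longrightarrow
\begin{cases}
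(w+1,\ a+1) & \text{with probability } q,\\
(w,\ a+1) & \text{with probability } p\pr(\xi>a+1),\\
(w-1,\ 0) & \text{with probability } p\pr(\xi\le a+1).
\end{cases}
\end{equation}

\subsection{Queueing Structure}

Call the first move in~\eqref{eq:chain} an \emph{arrival} and the third a \emph{service completion}. The duration $R_p$ of a service satisfies
\begin{equation}\label{eq:R}
\pr(R_p>r)=\prod_{i=1}^r\bigl(1-p+p\pr(\xi>i)\bigr),\qquad r\ge0,
\end{equation}
and the same formula with $p=1$ defines $R_1$. The queue is the lead reflected at $-1$, which is the empty state:\footnote{In~\cite{dgs}, this Lindley recursion is written as $Q_s=\max(A_s-H_s,-1)$. The reflected process, whose cycles are i.i.d., is the one analyzed there.}
\[
Q_0:=-1,\qquad Q_s:=\max(Q_{s-1}+W_s-W_{s-1},\,-1).
\]
A completion at a time $s$ with $Q_{s-1}=-1$ is a \emph{pseudo-completion}. These are the only steps at which $Q$ and $W$ move differently, so
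\begin{equation}\label{eq:reflect}
Q_s-W_s=\text{the number of pseudo-completions up to time } s.
\end{equation}

\subsection{Queue Cycles and Main Result}

Let $\tau_0:=0$, and let $\tau_n$ be the $n$-th time at which $Q$ steps from $0$ to $-1$. The $n$-th \emph{cycle} is $[\tau_{n-1},\tau_n)$. It consists of an empty period, on which $Q=-1$, followed by a busy period, on which $Q\ge0$. Let $X_{(n)}$ be the number of pseudo-completions in this cycle, and let $Y_{(n)}$ be the maximum of $Q$ over it. Set
\[
S_{(n)}:=\sum_{i=1}^nX_{(i)},\qquad B_{(n)}:=S_{(n)}-Y_{(n)},\qquad T:=\sup\{n\ge1:B_{(n)}\le0\},
\]
with $S_{(0)}=0$ and $\sup\emptyset=0$. We first check that the parameters of the theorem are well defined.

\begin{lemma}\label{lem:root}
The equation $(1-p)\E R_p=1$ has a unique solution $p_c\in(0,1)$. For $p\in(p_c,1)$, the equation
\begin{equation}\label{eq:root}
\Phi(z):=\sum_{r=1}^\infty\prod_{i=1}^r\Bigl(\frac qz+p\pr(\xi>i)\Bigr)=\frac pq
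\end{equation}
has a unique positive solution $z_*$. It lies in $(q/p,1)$, except that $z_*=q/p<1$ when $\xi\equiv1$.
\end{lemma}

\begin{proof}
Since $\pr(\xi>i)\to0$, the ratio test and dominated convergence show that $\E R_p$ is finite and continuous in $p\in(0,1]$, and that $\Phi$ is finite and continuous on $(q,\infty)$. By~\eqref{eq:R}, the function $(1-p)\E R_p$ is strictly decreasing, is at least $(1-p)/p$, and vanishes at $p=1$. This gives $p_c$. For $p>p_c$,
\[
\Phi(1)=\E R_p-1<\frac pq=\sum_{r=1}^\infty p^r\le\Phi(q/p),
\]
with equality in the last step exactly when $\xi\equiv1$. The claim follows because $\Phi$ is infinite on $(0,q]$ and strictly decreasing on $(q,\infty)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\xi$ be any $\bN$-valued delay, and let $p\in(p_c,1)$. Put
\[
j_0:=\E p^{R_1},\qquad \gamma:=\frac{1-j_0}{1-j_0z_*}.
\]
Then $0<\gamma<1$, and
\[
z_*\gamma^{t-1}\le\pr(T\ge t)\le\gamma^{t-1}\qquad\text{for all integers } t\ge1.
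\]
\end{theorem}

This is~\cite[Theorem~3.2]{dgs}, with the constants there given by $C_1=z_*/\gamma$ and $C_2=1/\gamma$.

\begin{remark}
The statement in~\cite{dgs} assumes $\E\xi<\infty$. Its authors remark that the assumption is not needed for the tail bound, although their Lemmas~4.1 and~4.4 use it. No moment of $\xi$ appears in our proof.
\end{remark}

\section{Distributions of the Maximal Lead and of $X$}

From now on, $p\in(p_c,1)$ and $z:=z_*$.

\subsection{A Martingale for the Lead}

\begin{lemma}\label{lem:mart}
There is a function $f:\{0,1,\dots\}\to[z,1]$ with $f(0)=1$ such that $M_s:=z^{-W_s}f(a_s)$ is a martingale.
\end{lemma}

\begin{proof}
Let $v_i:=q/z+p\pr(\xi>i)$, and define
\[
g(a):=1+v_{a+1}+v_{a+1}v_{a+2}+\cdots,\qquad f(a):=z+(1-z)\,q\,g(a).
\]
Equation~\eqref{eq:root} says that $g(0)=1/q$. The $v_i$ are non-increasing, so $0\le g(a)\le g(0)$. Therefore $z\le f(a)\le f(0)=1$. By~\eqref{eq:chain} and the identity $v_{a+1}g(a+1)=g(a)-1$,
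\begin{align*}
z^{w}\E(M_{s+1}\mid W_s=w,\ a_s=a)
&=v_{a+1}f(a+1)+zp\pr(\xi\le a+1)\\
&=q+zp+(1-z)\,q\,\bigl(g(a)-1\bigr)\\
&=f(a).\qedhere
\end{align*}
\end{proof}

\subsection{Tail Bounds for the Maximal Lead}

Let $\psi(k):=\pr(\sup_{s\ge0}W_s\ge k)$.

\begin{proposition}\label{prop:ruin}
Almost surely, $W_s\to-\infty$. Moreover, $z^{k+1}\le\psi(k)\le z^k$ for every integer $k\ge0$.
\end{proposition}

\begin{proof}
The positive martingale $M$ converges a.s.\ to a finite limit. Two consecutive arrivals multiply $M$ by at least $z^{-2}\cdot z>1$, and this happens infinitely often a.s., so the limit is $0$. Since $f\ge z$, it follows that $W_s\to-\infty$.

Let $\nu:=\inf\{s:W_s\ge k\}$. As $W$ starts at $-1$ and rises by unit steps, $W_\nu=k$ on $\{\nu<\infty\}$, and $M_{s\wedge\nu}\le z^{-k}$ for all $s$. On $\{\nu=\infty\}$, the stopped martingale tends to $0$. Optional stopping thus gives
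\begin{equation}\label{eq:stop}
z=M_0=z^{-k}\E\bigl(f(a_\nu);\ \nu<\infty\bigr).
\end{equation}
The last expectation lies between $z\psi(k)$ and $\psi(k)$, which proves both bounds.
\end{proof}

\subsection{Distribution of $X$}\label{sec:X}

Every empty period ends at the next arrival. Every busy period ends too, because $Q-W$ is constant during it and $W_s\to-\infty$. So the stopping times $\tau_n$ are a.s.\ finite. At each of them the Markov chain $(Q,a)$ is in its initial state $(-1,0)$, and hence the $X_{(n)}$ are i.i.d.

By~\eqref{eq:chain} and~\eqref{eq:R}, a service contains no arrival with probability
\[
\sum_{r=1}^\infty p^r\pr(\xi\le r)\prod_{i=1}^{r-1}\pr(\xi>i)=\E p^{R_1}=j_0\in(0,1).
\]
The variable $X_{(1)}$ counts the completions before the first arrival, and each completion resets the age. Thus $\pr(X_{(1)}=k)=(1-j_0)j_0^k$ for $k\ge0$. Consequently $\E z^{X_{(1)}}=\gamma\in(0,1)$, and
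\begin{equation}\label{eq:S}
\E z^{S_{(n)}}=\gamma^n,\qquad n\ge0.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}: Last Passage as a Ruin Event}\label{sec:proof}

By~\eqref{eq:reflect}, we have $W\le-1$ on every empty period, and $W=Q-S_{(n)}$ on the $n$-th busy period. The maximum of $W$ on that busy period is therefore $-B_{(n)}$, and so
\[
\{T\ge t\}=\{W_s\ge0\text{ for some } s\ge\tau_{t-1}\}.
\]
At time $\tau_{t-1}$, the chain $(W,a)$ is at $(-1-S_{(t-1)},\,0)$, which is its initial state shifted down by $S_{(t-1)}$. The transitions~\eqref{eq:chain} are invariant under such shifts, so the strong Markov property gives
\begin{equation}\label{eq:identity}
\pr(T\ge t)=\E\psi\bigl(S_{(t-1)}\bigr).
\end{equation}
By Proposition~\ref{prop:ruin} and~\eqref{eq:S}, the right-hand side lies between $z\gamma^{t-1}$ and $\gamma^{t-1}$. \qed

\subsection{Further Comments}

The lower bound is attained when there is no delay. If $\xi\equiv1$, then $f\equiv1$ and $z=\gamma=q/p$, so~\eqref{eq:stop} and~\eqref{eq:identity} give $\pr(T\ge t)=(q/p)^t$.

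The labeling of the queue affects only the constants. For instance, labeling the empty state $0$, as in~\cite[Section~4]{dgs}, adds one to each $Y_{(n)}$. To cover any such shift, fix $m\in\bZ$ and let $T_m:=\sup\{n\ge1:B_{(n)}\le m\}$. The proof above gives $\pr(T_m\ge t)\le\E\psi(S_{(t-1)}-m)$, with equality when $m\le0$. When $m>0$, we have $T_m\ge T$, and $\psi(k)\le z^k$ holds trivially for $k<0$. In either case,
\[
z^{1+\max(-m,0)}\,\gamma^{t-1}\le\pr(T_m\ge t)\le z^{-m}\,\gamma^{t-1},\qquad t\ge1.
\]

\section{Future Work}

Like the theorem that it reproves, Theorem~\ref{thm:main} counts queue cycles. We have not addressed the questions raised in~\cite{dgs} about the original time scale and about several blocks arriving in one step. The chain~\eqref{eq:chain} runs on the original time scale, so it is a natural starting point for the first question. The second would need a further argument, since the lead could then jump over a level.

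\end{document}
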